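# The cost of falsifying a spin model: Are simple models really easier to reject?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta et al. argued that spin models of low stochastic complexity are easy to falsify, and that fully connected pairwise models are not. We ask how many samples it takes to decide whether an unknown distribution on $D=2^n$ configurations belongs to a model with $m$ operators or is far from it. For $m\le \sqrt D/n$ the answer is of order $\sqrt D$ for every model, so pairwise models are at no disadvantage. For $m\ge D^{1/2+\gamma}$ the arrangement of the operators matters. We prove that every model then needs at least of order $(Dm)^{1/3}$ samples, which is what sub-complete models need. These are therefore the easiest to falsify, up to a constant factor. Conversely, any model within a constant factor of this optimum is covered, apart from a small fraction of its operators, by boundedly many sub-complete models. At the other extreme, $O(m\log m)$ samples always suffice in this range, and almost all models need $m^{1-o(1)}$.

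---

A theory is informative to the extent that observations could contradict it [1]. Beretta et al. [2] linked this idea to Minimum Description Length. They found that spin models of low stochastic complexity concentrate their interactions on few variables, and suggested that such models are also easy to falsify. The same view motivates inference with minimally complex models [3]. In both works the link is qualitative.

Falsification has a cost that can be counted in samples. This raises a question that appears not to have been asked: *among all spin models with a given number of operators, which can be falsified with the fewest samples, and what in their loop structure makes this possible?*

The cost is known for particular families. These include the uniform distribution [4], product distributions [5,6], histograms [6], conditional independence [7], and Bayesian networks of in-degree somewhat below $n/2$ [8]. These analyses use an explicit factorisation, which a general spin model lacks. Work on testing Ising models [9] assumes that the data come from some Ising model, which is the hypothesis we want to test. Exact conditional tests [10,11] apply to any model, but come without a general bound on the sample size needed for power. Here we give bounds for all spin models at once and identify both extremes.

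### Spin models and their loops

We use the setting of Ref. [2]. A model $\mathcal M$ is a set of $m$ operators $\phi^\mu(s)=\prod_{i\in\mu}s_i$, with $\mu\neq\emptyset$, on $n$ spins. It defines the family $\mathcal P_{\mathcal M}$ of distributions

$$P(s)=\frac1{Z(g)}\exp\sum_{\mu\in\mathcal M}g^\mu\phi^\mu(s).\tag{1}$$

Labels $\mu$ are vectors of $\mathbb F_2^n$, and gauge transformations are invertible linear maps of this space. A *loop* is a set of labels with zero sum. We call $\mathcal M$ *sub-complete* if $\mathcal M\cup\{0\}$ is a subspace. In a suitable gauge, such a model has all $2^r-1$ operators on $r$ spins and no others.

### Falsification cost

Fix $0<\varepsilon\le1/10$ and let $d$ denote total variation distance. The *falsification cost* $N^*(\mathcal M)$ is the least number of independent samples for which some test

- accepts every $P\in\mathcal P_{\mathcal M}$ with probability at least $2/3$, and
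- rejects every $Q$ with $d(Q,\mathcal P_{\mathcal M})\ge\varepsilon$ with probability at least $2/3$.

Like the stochastic complexity, $N^*$ is gauge invariant. It measures the cost of testing the whole model. Checking a single prediction can be much cheaper, but may miss distributions that are far from the model.

Throughout, $D=2^n$, $n$ is large, and $m\le c_0D$ for a small absolute constant $c_0$. The positive constants $c,C$ may change from line to line, and depend only on $\varepsilon$ and on their subscripts.

## Bounds that hold for all models

### Pairwise models are not harder to falsify

Every model satisfies (see Appendix secs. SI-0 and SI-1)

$$c\sqrt D\;\le\;N^*(\mathcal M)\;\le\;C\left(\sqrt D+m\log(m+1)\right).\tag{2}$$

Hence all models with $m\le\sqrt D/n$ have the same cost, up to a constant. The fully connected pairwise model is as easy to falsify as the model with no operators.

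The lower bound is the birthday argument of Ref. [4]. The upper bound follows the strategy of learning first and testing afterwards [5,8]. This strategy needs an estimate that is accurate in $\chi^2$ on most of the space. Accuracy in Kullback–Leibler divergence is not enough [12]. We obtain such an estimate for every model by conditioning on the sufficient statistics.

### Short loops

Let $\ell_4$ be the number of loops of length four, and define the gauge invariant *loop density*

$$\rho(\mathcal M)=\frac{\#\{(\mu_1,\dots,\mu_4)\in\mathcal M^4:\ \mu_1+\dots+\mu_4=0\}}{m^3}=\frac{3m^2-2m+24\,\ell_4}{m^3}.\tag{3}$$

This is the probability that the product of three random operators of $\mathcal M$ is again in $\mathcal M$, so $\rho\le1$.

Our main result is the following (see sec. SI-2). For every non-empty sub-model $\mathcal M'\subseteq\mathcal M$, with $m'$ operators and loop density $\rho'$, and every $1/n\le\eta<1$,

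$$N^*(\mathcal M)\;\ge\;c\,\min\left\{\frac{m'}{n^5\,2^{\eta n}},\ \left(\frac{\eta^4\,D\,m'}{\rho'}\right)^{1/3}\right\}.\tag{4}$$

With fewer than about $m'$ samples, the model can place probability peaks that the observer cannot locate. The peaks produce coincidences in the data, and these hide the coincidences that would reveal a violation of the model. Short loops force the peaks to be broad, so that they hide less.

## Which models are easy to falsify?

### Sub-complete models are the easiest

Since $\rho\le1$, Eq. (4) gives a bound that ignores the arrangement of the operators (see sec. SI-3). For fixed $\gamma>0$,

$$N^*(\mathcal M)\ge c_\gamma\,(Dm)^{1/3}\qquad\text{for every model with } m\ge D^{1/2+\gamma}.\tag{5}$$

For arbitrary $m$, the same bound holds with $c\,n^{-5}$ in place of $c_\gamma$.

Diakonikolas and Kane [6] showed that $O(\sqrt D+(Dk)^{1/3})$ samples suffice to test whether a distribution on $D$ points is constant on each of $k$ given blocks. A sub-complete model is this hypothesis with $k=m+1$. Thus Eqs. (2) and (5) show that *sub-complete models minimise the falsification cost among all models with as many operators*. This holds up to a constant factor when $m\le\sqrt D$ or $m\ge D^{1/2+\gamma}$, and up to a factor $O(n^5)$ in between.

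### Easy models are made of sub-complete ones

The bound (5) is rigid (see sec. SI-3). Suppose that $m\ge D^{1/2+\gamma}$ and

$$N^*(\mathcal M)\le K\,(Dm)^{1/3},\qquad 2\le K\le D^{\gamma/8}.\tag{6}$$

Then *all but $m/K$ operators of $\mathcal M$ lie in a union of at most $C_\gamma K^{C}$ sub-complete models, each with fewer than $2m$ operators.*

This condition is necessary but not sufficient. Conditional independence of two spins given $r-2$ others is a union of two sub-complete models. It costs at least of order $m^{6/7}$ [7], which exceeds $(Dm)^{1/3}$ when $m\gg D^{7/11}$.

### Typical models are the hardest

Choose the $m$ operators uniformly at random. With probability tending to one (see sec. SI-4),

$$N^*(\mathcal M)=\max\{\sqrt D,\,m\}\;D^{o(1)}.\tag{7}$$

By Eq. (2), this is the largest possible exponent.

Restricting the order of the interactions does not help. Eq. (7) also holds for the model with all operators of order at most $tn$, for any fixed $0<t<1/2$. At $t=1/4$ this model costs about $2^{0.81n}$ samples, while a sub-complete model of comparable size costs about $2^{0.60n}$.

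### Summary

Write $m=D^{\alpha+o(1)}$ and $N^*=D^{\theta+o(1)}$.

| Models | $\alpha\le1/2$ | $\alpha>1/2$ |
|---|---|---|
| All | $\theta=1/2$ | $(1+\alpha)/3\le\theta\le\alpha$ |
| Sub-complete | $\theta=1/2$ | $\theta=(1+\alpha)/3$ |
| Random, or all operators up to order $tn$ | $\theta=1/2$ | $\theta=\alpha$ |

## Conclusion

The link between simplicity and falsifiability proposed in Ref. [2] holds in a strong form for large models. The sub-complete models singled out there are the cheapest to test, and every nearly optimal model is assembled from them. For models of polynomial size, including pairwise ones, the link fails in the worst-case sense studied here, because all such models cost the same.

We do not have a formula for the cost of each individual model between the two extremes. Our general test is also not computationally efficient. Both problems remain open.

---

# Supporting Information Appendix

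## SI-0. General framework

We identify configurations with $\mathbb F_2^n$, where $0$ has all spins up. Since $\phi^\mu(x+y)=\phi^\mu(x)\phi^\mu(y)$, the linear span of the operators of a model is closed under translations. Write $s=(z,s_n)$, where $z$ takes $R=D/2$ values.

We use two random functions $\omega$ as reference alternatives.

- **(A)** Draw independent fair signs $\sigma_z$. Set $\omega(z,\sigma_z)=1/R$ and $\omega(z,-\sigma_z)=0$.
- **(B)** Draw independent $\zeta_s$, uniform on $\{0,2\}$. Set $\omega(s)=\zeta_s/D$.

*Poisson data* with a random intensity $\lambda$ are obtained by drawing $\lambda$, and then independent Poisson counts with means $\lambda(s)$.

**Lemma 1.** Let $N\ge D^{1/3}$, and let $\lambda^0,\lambda^1$ be random intensities with the following properties.

1. With probability at least $0.99$, $\lambda^0$ has total mass at least $N/2$ and is proportional to a member of $\mathcal P_{\mathcal M}$.
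2. With probability at least $0.99$, $\|\lambda^1/N-\omega\|_1\le0.01$, with $\omega$ of type (A) or (B).
3. The laws of the two Poisson datasets are within total variation $0.1$.

Then $N^*(\mathcal M)>N/4$.

*Proof.* For either type, with probability $1-o(1)$, $\omega$ has mass $1+o(1)$, and the set $\mathcal Z$ of those $z$ for which $\{\omega(z,+),\omega(z,-)\}=\{0,1/R\}$ has at least $0.49R$ elements. Given $\mathcal Z$, the signs $\sigma_z$ that carry the mass are independent and fair.

For $P\in\mathcal P_{\mathcal M}$, the quantity $\log[P(z,+)/P(z,-)]$ is linear in $g$. By Sauer's lemma it has at most $\sum_{j\le m}\binom Rj$ sign patterns, counting zero as negative. A fixed pattern disagrees with $\sigma$ at $0.24R$ or more points of $\mathcal Z$, except with probability $e^{-cR}$. If $c_0$ is small, a union bound covers all patterns.

At each disagreement $P(z,\sigma_z)\le P(z,-\sigma_z)$, which contributes at least $1/R$ to $\|P-\omega\|_1$. So $\|P-\omega\|_1\ge0.24$ for all $P\in\mathcal P_{\mathcal M}$. Under property 2, the normalised $\lambda^1$ is then at distance $d>0.1$ from the model.

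Each dataset has at least $N/4$ points, except with probability $0.01+o(1)$. Given the intensity and their number, the points in random order are independent samples from the normalised intensity. A valid test using at most $N/4$ samples would therefore separate the two laws by at least $1/3-0.02-o(1)$. This contradicts property 3. ∎

For the lower bound in Eq. (2), take $\lambda^0=N/D$ and $\lambda^1=N\omega$ with $\omega$ of type (A). The two datasets can be coupled to agree unless some $z$ occurs twice. This has probability at most $N^2/(2R)$, so Lemma 1 applies with $N=c\sqrt D$.

## SI-1. A test for any model

### Two estimators

Let $\phi(s)$ be the vector of operators and $T_N=\sum_{i\le N}\phi(s^{(i)})$. Let $\Gamma_N(t)$ count the sequences of $N$ configurations with $T_N=t$. From the observed $T=T_N$, define

$$q(s)=\frac{\Gamma_{N-1}(T-\phi(s))}{\Gamma_N(T)},\qquad \bar q(s)=\frac{\Gamma_N(T)}{\Gamma_{N+1}(T+\phi(s))}.$$

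Only $q$ is normalised. For the complete model, $q$ is the empirical frequency and $\bar q$ is an add-one estimate, like those used in Refs. [5,8].

Suppose the data come from $P\in\mathcal P_{\mathcal M}$. Then $\Pr(T_N=t)=\Gamma_N(t)e^{g\cdot t}Z^{-N}$. It follows that $q(s)=\Pr(s^{(N)}=s\mid T_N)$. Likewise, $\bar q(s)$ is the probability that $s^{(N+1)}=s$ given $T_{N+1}=T+\phi(s)$.

The statistic $T_N$ takes at most $(N+1)^m$ values, and the samples are independent and exchangeable. Hence the mutual informations $I(s^{(N)};T_N)$ and $I(s^{(N+1)};T_{N+1})$ are both at most

$$I:=\frac{m\log(N+2)}N .$$

The first of them equals $\mathbb E\,\mathrm{KL}(q\|P)$, so $\mathbb E\sum_s(\sqrt{P(s)}-\sqrt{q(s)})^2\le I$.

Put $X(s)=P(s)/\bar q(s)$. The bound on the second gives $\mathbb E\sum_sP(s)\log X(s)\ge-I$. Moreover, when $T=t$,

$$X(s)=\frac{\Pr(T_{N+1}=t+\phi(s))}{\Pr(T_N=t)}.$$

Averaging over $t$ gives $\mathbb EX(s)\le1$ for every $s$. By Markov's inequality, with probability at least $0.98$,

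$$\sum_s(\sqrt P-\sqrt q)^2\le100I,\qquad \sum_sP\,(X-1-\log X)\le100I.\tag{S1}$$

All the summands are non-negative.

Let $\mathcal A=\{s:\bar q(s)\le2q(s)\}$. We claim that (S1) implies

$$P(\mathcal A^c)+q(\mathcal A^c)+\sum_{\mathcal A}\frac{(P-q)^2}{q}\le CI.\tag{S2}$$

Outside $\mathcal A$, either $X<3/4$ or $P>3q/2$. In the first case $X-1-\log X\ge c$, and in the second $P\le C(\sqrt P-\sqrt q)^2$. This bounds $P(\mathcal A^c)$. The inequality $q\le2P+2(\sqrt P-\sqrt q)^2$ then bounds $q(\mathcal A^c)$.

Inside $\mathcal A$ we have $P/q\le2X$. If $X\le2$, then $(P-q)^2/q\le9(\sqrt P-\sqrt q)^2$. If $X>2$, then

$$\frac{(P-q)^2}q\le2PX+q\le CP(X-1-\log X)+2(\sqrt P-\sqrt q)^2 .$$

This proves (S2).

### The test

We use the following result [5; 6, Remark 2.8]. For a known distribution $q'$ on $k$ symbols, $O(\sqrt k/t^2)$ samples from $p'$ distinguish $\chi^2(p',q')\le t^2/10$ from $\|p'-q'\|_1\ge t$, with error at most $0.1$.

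Compute $q$ and $\mathcal A$ from $N=O((m+1)\log(m+2))$ samples, chosen so that $I$ is a small multiple of $\varepsilon^2$. Reject if $d(q,\mathcal P_{\mathcal M})>\varepsilon/2$ or $q(\mathcal A^c)>\varepsilon/8$.

Otherwise draw fresh samples. Replace a sample by a new symbol $*$ always if it lies outside $\mathcal A$, and with probability $1/2$ if it lies inside. Denote the image of a distribution under this map by a prime. Run the cited test against $q'$ with $t=\varepsilon/3$.

If the data come from $P\in\mathcal P_{\mathcal M}$ and (S1) holds, the first two checks pass. Since $q'(*)\ge1/2$, (S2) gives $\chi^2(P',q')\le CI$. So the test accepts with probability at least $0.88$.

If the data come from a $Q$ at distance at least $\varepsilon$ from the model and the first checks pass, then $d(Q,q)\ge\varepsilon/2$. Hence $\sum_{\mathcal A}(q-Q)_+\ge3\varepsilon/8$, and $\|Q'-q'\|_1\ge3\varepsilon/8>t$. So the test rejects with probability at least $0.9$. This proves the upper bound in Eq. (2).

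## SI-2. The lower bound in terms of loops

Hiding a perturbation behind heavy states is a classical device [6,13]. Here the heavy regions must be generated by the model itself. They have long tails and interact with one another, and the construction has to control both effects.

### The shape of a peak

Each operator is invariant under at least a third of the non-zero translations. So some non-zero translation fixes at least $m'/3$ operators of $\mathcal M'$. After a gauge transformation it is the flip of $s_n$.

Let $f$ be the average of these operators, as a function on $G=\mathbb F_2^{n-1}$. We call the elements of $G$ *sites*, and write $\langle\cdot\rangle$ for averages over $G$. Then

$$f(0)=1,\quad|f|\le1,\quad\langle f\rangle=0,\quad\langle f^2\rangle\le\frac3{m'},\quad\langle f^4\rangle\le\frac{81\rho'}{m'}.$$

Let $N$ be the minimum of $m'n^{-5}2^{-\eta n}$ and $c_1(\eta^4Dm'/\rho')^{1/3}$, with $c_1$ small. By Eq. (2) we may assume $N\ge D^{1/3}$. Define

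$$\kappa=N/R,\qquad B=\{|f|>\eta\},\qquad B_+=\{f>\eta\},\qquad\beta=\kappa|B|.$$

Since $0\in B$, we have $\beta\ge\kappa\ge1/R$. Markov's inequality for $f^2$ and $f^4$ gives

$$\beta\le3n^{-3},\qquad R\kappa^2\beta\le162\,c_1^3.\tag{S3}$$

Fix a small absolute constant $\delta$. Constants below may depend on it, and $c_1$ is chosen last. Choose $L>0$ so that $u=Lf$ satisfies

$$\kappa\sum_{B_+}e^{u}=\delta .$$

This is possible because $\beta<\delta$. The term at $0$ gives $e^L\le R$. Hence $|u|\le n$ everywhere, $e^{|u|}\le2^{\eta n}$ outside $B$, and

$$\kappa\sum_Gu^2\le3n^{-3}2^{-\eta n}.\tag{S4}$$

Define

$$\bar u=u\,\mathbf 1\{u>1/(4n)\},\qquad w=e^u\mathbf 1_{B_+}+\frac\delta\beta\mathbf 1_B+4n\,u^2e^{|u|}\mathbf 1_{B^c}.$$

By (S4), $\kappa\sum w\le3\delta$. Directly from the definition,

$$e^{\bar u}-1\le w\ \text{ on }G,\qquad e^u-1\le w\ \text{ on }B,\qquad e^u+e^{-u}-2\le w\ \text{ on }B^c.\tag{S5}$$

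### A random landscape in the model

Let $\xi$ be a Poisson process of *centres* on $G$, with mean $\kappa$ per site. Put

$$\lambda(t)=\kappa\exp\sum_{x\in\xi}u(t+x),\qquad\bar\lambda(t)=\kappa\exp\sum_{x\in\xi}\bar u(t+x).$$

The null intensity is $\lambda^0(z,\pm)=\lambda(z)/2$. It is proportional to a member of $\mathcal P_{\mathcal M}$, and has mass at least $N$ by Jensen's inequality.

We use the formula $\mathbb E\exp\sum_{x\in\xi}a(x)=\exp[\kappa\sum_G(e^a-1)]$ three times.

First, (S5) gives $\mathbb E\bar\lambda(t)\le\kappa e^{3\delta}$.

Second, since $\sum u=0$,

$$\kappa\sum(e^u-1)=\kappa\sum(e^u-1-u)\le\delta+n\beta+o(1).$$

So $\mathbb E\lambda(t)\le\kappa(1+2\delta)$. Jensen's inequality gives $\mathbb E\sqrt{\lambda(t)}\ge\sqrt\kappa$, and therefore $\mathbb E(\sqrt{\lambda(t)}-\sqrt\kappa)^2\le2\delta\kappa$. By Cauchy–Schwarz,

$$\mathbb E|\lambda(t)-\kappa|\le4\kappa\sqrt\delta.\tag{S6}$$

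Third, take $a=4n(u-\bar u)$. Then $a\le1$, $\sum a\le0$, and $\kappa\sum a^2\le1$ by (S4). Since $e^a\le1+a+a^2$ for $a\le1$, Markov's inequality gives $\Pr(\lambda(t)>e\bar\lambda(t))\le e^{1-4n}$. The event $\mathcal E=\{\lambda\le e\bar\lambda\text{ on }G\}$ therefore satisfies

$$\Pr(\mathcal E^c)\le R^{-3}\le\kappa^3.\tag{S7}$$

### The alternative

Set $W=\kappa\sum_{B_+}e^{2u}$. By Cauchy–Schwarz, $W\ge\delta^2/\beta$.

Independently for each site $z$, draw an offset $y_z\in B_+$ with law $\kappa e^{2u(y)}/W$, a threshold $\tau_z$ uniform on $[0,1]$, and a fair sign $\sigma_z$. Define

$$S(x)=\sum_t\bar\lambda(t)\,w(t+x),\qquad A(z)=S(z+y_z)+\frac\delta\kappa\,\bar\lambda(z).$$

Call $z$ *clear* if there is no centre in $z+B$. Call it *light* if it is clear and $A(z)\le\tau_z$. A site fails to be light with probability at most $\beta+4\delta e^{3\delta}$. On $\mathcal E$, a light site $z$ satisfies, with $x=z+y_z$,

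$$\lambda(z)\le e\kappa/\delta,\qquad S(x)\le1,\qquad\sum_t\lambda(t)\,w(t+x)\le e.\tag{S8}$$

At light sites, put $\lambda^1(z,\sigma_z)=\lambda(z)$ and $\lambda^1(z,-\sigma_z)=0$. Elsewhere put $\lambda^1=\lambda^0$.

By (S6), $\mathbb E\|\lambda^1/N-\omega\|_1=O(\sqrt\delta)$, with $\omega$ of type (A) and an absolute implied constant. So property 2 of Lemma 1 holds when $\delta$ is small. It remains to prove property 3.

### Reduction to one site

Let $k_z$ be the number of data points at site $z$. The vector $\mathbf k$ has the same law under both hypotheses. Under the null, the last spins of all points are independent and fair.

Under the alternative, (S7) and (S8) show that some light site has $k_z\ge3$ with probability at most $CR\kappa^3$. At this cost in total variation, we may redraw the last spins fairly at all sites with $k_z\ge3$.

The hypotheses now differ only through the bits $Y_z$ that record, when $k_z=2$, whether the two last spins agree. Let $\Omega=(\xi,(y_t),(\tau_t))$. Given $\Omega$ and $\mathbf k$, these bits are independent. Under the alternative they show agreement at light sites and are fair elsewhere.

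Under the alternative, set $O_z=(\mathbf k,(Y_t)_{t\ne z})$ and $\pi_z=\Pr(z\text{ light}\mid O_z)$. Given $O_z$, the bit $Y_z$ shows agreement with probability $(1+\pi_z)/2$. Its divergence from a fair bit is at most $\pi_z^2$.

The entropy of a collection of bits is at least the sum of the entropies of each bit given all the others. Applying this conditionally on $\mathbf k$ bounds the divergence of the modified alternative from the null:

$$\mathrm{KL}\le\sum_z\mathbb E\big[\pi_z^2\,\mathbf 1\{k_z=2\}\big].\tag{S9}$$

**Lemma 2.** Each term in (S9) is at most $C\kappa^2\beta$.

Given Lemma 2, Pinsker's inequality bounds the distance between the original datasets by $C\sqrt{R\kappa^2\beta}+CR\kappa^3$. Since $\kappa\le\beta$, (S3) makes this less than $0.1$ for small $c_1$. Lemma 1 then gives Eq. (4).

### Proof of Lemma 2

The idea is that two points at a light site are more plausibly explained by a centre nearby.

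Fix $z$, and let $o$ range over the values of $O_z$ with $k_z=2$. Define

$$a(o)=\Pr(O_z=o,\ z\text{ light}),\qquad b(o)=\Pr(O_z=o,\ z\text{ not clear}).$$

The term to be bounded is at most $\sum_oa^2/(a+b)$.

Let $p_\Omega(o)=\Pr(O_z=o\mid\Omega)$. This does not depend on $y_z$ or $\tau_z$. Let $\Omega^+$ be $\Omega$ with an extra centre at $x=z+y_z$.

In $b(o)$, keep only the configurations that have exactly one centre in $z+B$, with that centre in $z+B_+$. The Mecke formula for Poisson processes gives

$$b(o)\ge\kappa\sum_{y\in B_+}\mathbb E\big[\mathbf 1\{z\text{ clear}\}\,p_{\Omega\cup\{z+y\}}(o)\big]=W\,\mathbb E\big[\mathbf 1\{z\text{ clear}\}\,e^{-2u(y_z)}p_{\Omega^+}(o)\big].\tag{S10}$$

Call $(\Omega,o)$ *good* if $z$ is light, $\mathcal E$ holds, and

- (i) $k_t=0$ for all $t\in x+B$ other than $z$;
- (ii) every $t\notin x+B$ with $k_t=2$ is light in $\Omega^+$ exactly when it is light in $\Omega$.

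Write $a=a_1+a_2$, where $a_1$ is the contribution of good pairs. Then $a^2/(a+b)\le2a_1^2/b+2a_2$.

*Good pairs.* For a good pair, the bits $(Y_t)_{t\ne z}$ have the same conditional law under $\Omega$ and $\Omega^+$. Only the Poisson factors change. With $u_t=u(t+x)$,

$$p_{\Omega^+}(o)=p_\Omega(o)\;e^{2u(y_z)}\exp\Big[-\sum_{t\in x+B}\lambda(t)(e^{u_t}-1)\Big]\,\Lambda,$$

where

$$\Lambda=\prod_{t\notin x+B}\exp\big[k_tu_t-\lambda(t)(e^{u_t}-1)\big].$$

By (S5) and (S8), the sum over $x+B$ is at most $e$. So (S10) gives $b(o)\ge e^{-e}W\,\mathbb E[\mathbf 1_{\rm good}\,p_\Omega(o)\Lambda]$. By Cauchy–Schwarz,

$$\frac{a_1(o)^2}{b(o)}\le\frac{e^e}W\,\mathbb E\big[\mathbf 1_{\rm good}\,p_\Omega(o)\Lambda^{-1}\big].$$

Given $\Omega$, the variable $\Lambda$ is independent of $k_z$, because $z\in x+B$. When $z$ is light and $\mathcal E$ holds, (S5) and (S8) give

$$\mathbb E[\Lambda^{-1}\mid\Omega]=\exp\sum_{t\notin x+B}\lambda(t)\left(e^{u_t}+e^{-u_t}-2\right)\le e^e,$$

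and $\Pr(k_z=2\mid\Omega)\le C\kappa^2$. Summing over $o$ yields $\sum_oa_1^2/b\le C\kappa^2/W\le C\kappa^2\beta$.

*Other pairs.* The event $\mathcal E^c$ contributes at most $\kappa^3$ to $\sum_oa_2$. Now condition on values of $\xi,y_z,\tau_z$ for which $z$ is light and $\mathcal E$ holds. The event $k_z=2$ has probability at most $C\kappa^2$, and is independent of (i) and (ii).

Since $w\ge\delta/\beta$ on $B$, (S8) shows that (i) fails with probability at most

$$\sum_{t\in x+B}\lambda(t)\le e\beta/\delta .$$

For (ii), take $t\notin x+B$. The new centre does not affect whether $t$ is clear, and it raises $A(t)$ by some $\Delta(t)\ge0$. So $t$ can change status only if it is light in $\Omega$ and $\tau_t$ falls in an interval of length $\Delta(t)$. In that case (S8) bounds the probability of $k_t=2$ by $C\kappa^2$.

Let $\mathbb E_y$ denote the average over the offset $y_t$. By (S5) and (S8),

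$$\sum_{t\notin x+B}\mathbb E_y\Delta(t)\le\Big(\sum_Gw+\frac\delta\kappa\Big)\sum_{t'}\bar\lambda(t')\big(e^{\bar u(t'+x)}-1\big)\le\frac{4\delta}\kappa\,S(x)\le\frac{4\delta}\kappa .$$

Thus (ii) fails with probability at most $C\kappa\le C\beta$. Altogether $\sum_oa_2\le C\kappa^2\beta$. ∎

## SI-3. Optimality and rigidity of sub-complete models

If $m\ge D^{1/2+\gamma}$, then

$$m\ge D^{2\gamma/3}(Dm)^{1/3}.\tag{S11}$$

Eq. (4) with $\mathcal M'=\mathcal M$, $\eta=\gamma/4$ and $\rho\le1$ now gives Eq. (5). For any $m\ge\sqrt D$ we have $m\ge(Dm)^{1/3}$, and $\eta=1/n$ gives the version with $n^{-5}$. For $m\le\sqrt D$, use Eq. (2).

For rigidity we use two results on subsets $\mathcal U\subseteq\mathbb F_2^n$.

- **Balog–Szemerédi–Gowers** [14]. If $\mathcal U$ has at least $\rho|\mathcal U|^3$ ordered quadruples with zero sum, then it has a subset $\mathcal V$ with $|\mathcal V|\ge c\rho^C|\mathcal U|$ and $|\mathcal V+\mathcal V|\le C\rho^{-C}|\mathcal V|$.
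- **Gowers–Green–Manners–Tao** [15]. If $|\mathcal V+\mathcal V|\le K'|\mathcal V|$, then $\mathcal V$ is covered by at most $2K'^{12}$ cosets of a subspace with at most $|\mathcal V|$ elements.

A coset and its subspace together form a subspace at most twice as large. Hence any model $\mathcal M'$ shares at least $c\rho'^Cm'$ operators with some sub-complete model that has fewer than $2m'$ operators.

Assume Eq. (6), and take any $\mathcal M'\subseteq\mathcal M$ with $m'\ge m/K$. With $\eta=\gamma/4$, (S11) shows that the first term in Eq. (4) is at least $n^{-5}D^{7\gamma/24}(Dm)^{1/3}$. This is much larger than $K(Dm)^{1/3}$. So the second term must be at most $CK(Dm)^{1/3}$, which gives $\rho'\ge c_\gamma K^{-4}$.

It follows that one sub-complete model covers at least $c_\gamma K^{-C}m$ operators of $\mathcal M'$. Start from $\mathcal M$, remove the covered operators, and repeat. After at most $C_\gamma K^C$ steps, fewer than $m/K$ operators remain.

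## SI-4. The hardest models

In this section averages are over all $D$ configurations.

**Lemma 3.** Fix $\gamma>0$. Suppose that the span of the operators of $\mathcal M$ contains a function $f$ with

$$f(0)=1,\qquad|f(y)|\le D^{-\gamma}\ \text{ for }y\ne0,\qquad\langle f^2\rangle\le1/m_0.$$

Then $N^*(\mathcal M)\ge m_0D^{-2\gamma}/4$ for large $n$.

The proof combines moment matching [13,16] with Lindeberg's method of replacing one variable at a time.

### Matching moments

Put $N=m_0D^{-2\gamma}$. By Eq. (2) we may assume $N\ge D^{1/3}$. Also $m_0\le D$, because $f(0)=1$. Set

$$\kappa=N/D,\qquad h=e^L=D^{1+\gamma}/m_0,\qquad J=\lceil4/\gamma\rceil.$$

Then $D^\gamma\le h\le D$ and $\kappa h=D^{-\gamma}$. Let $\zeta$ be uniform on $\{0,2\}$, with the convention $\zeta^0=1$.

The functions $e^{kt}t^j$, for $0\le k,j\le J$, are linearly independent on $[-1,0]$. Any values of their integrals can therefore be realised by a signed measure whose norm is at most $C_\gamma$ times the largest value. Choose a signed measure $\psi$ on $[L-1,L]$ with

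$$\int e^{k(a-L)}(a-L)^j\,d\psi(a)=h^{-k}(\mathbb E\zeta^k-1)(-L)^j .$$

The right side vanishes for $k=0,1$, so we can take $\|\psi\|\le C_\gamma n^Jh^{-2}$. The binomial theorem gives

$$\int e^{ka}a^j\,d\psi=(\mathbb E\zeta^k-1)\,\mathbf 1\{j=0\}.\tag{S12}$$

Let $\psi_\pm$ be the positive and negative parts of $\psi$, which have equal mass. Define two laws for a pair $(a,\zeta)$:

$$\nu_0\propto\delta_0\otimes\delta_1+\psi_+\otimes\delta_1,\qquad\nu_1\propto\delta_0\otimes\mathrm{Unif}\{0,2\}+\psi_-\otimes\delta_1 .$$

By (S12), they give the same expectation to $(\zeta e^a)^ka^j$ for all $k,j\le J$.

Draw an independent pair $(a_x,\zeta_x)$ for each configuration $x$, and set

$$\lambda(y)=\kappa\,\zeta_y\,e^{a_y+b_y},\qquad b_y=\sum_{x\ne y}a_xf(x+y).$$

Using $\nu_0$ everywhere defines $\lambda^0$, which is proportional to a member of $\mathcal P_{\mathcal M}$. Using $\nu_1$ everywhere defines $\lambda^1$.

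### Controlling the background

The following estimates hold for any assignment of $\nu_0$ and $\nu_1$ to the configurations.

Both laws give $a$ the same mean, and $\sum f=0$. So $|\mathbb Eb_y|\le n\|\psi\|$. The variance of $b_y$ is at most $n^2\|\psi\|D/m_0\le C_\gamma n^{J+2}D^{-2\gamma}$, and its summands are bounded by $nD^{-\gamma}$.

The sum

$$V_x=\sum_{y\ne x}\kappa\,\zeta_ye^{a_y}f(x+y)^2$$

has mean at most $2D^{-2\gamma}$, and its summands are bounded by $D^{-3\gamma}$.

By Bernstein's inequality and a union bound, with probability $1-o(D^{-2})$,

$$|b_y|\le D^{-\gamma/2}\quad\text{and}\quad V_x\le D^{-\gamma}\qquad\text{for all }x,y.\tag{S13}$$

This gives property 1 of Lemma 1. The configurations with $a_y\ne0$ contribute only $O(h\|\psi\|)=o(1)$ to the expectation of $D^{-1}\sum_y\zeta_ye^{a_y}$. Redrawing $\zeta_y$ uniformly on $\{0,2\}$ at those configurations produces an $\omega$ of type (B) for which property 2 holds.

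### Replacing one variable

Fix $x$ and condition on all the other pairs. Write $a=a_x$ and $v=\zeta_xe^{a_x}$. By (S13), except with probability $o(D^{-2})$, the intensities have the form

$$\lambda(x)=\theta_xv,\qquad\lambda(y)=\theta_ye^{af(x+y)}\quad(y\ne x),$$

where the $\theta$'s do not depend on $(v,a)$ and satisfy

$$\theta_x\le e\kappa,\qquad\sum_{y\ne x}\theta_yf(x+y)^2\le eD^{-\gamma}.$$

Treat $v$ and $a$ as independent complex variables. The probability $F(v,a)$ of any event for the Poisson data extends to an entire function, with

$$|F|\le\exp\sum_y\big(|\lambda(y)|-\operatorname{Re}\lambda(y)\big).$$

For complex $|t|\le1$ we have $|e^t|-\operatorname{Re}e^t\le e|t|^2/2$. So $|F|\le C$ on the polydisc $|v|\le1/\kappa$, $|a|\le D^{\gamma/2}$.

The actual values satisfy $|v|\le D^{-\gamma}/\kappa$ and $|a|\le n$. By Cauchy's estimates, the Taylor terms $v^ka^j$ with $k>J$ or $j>J$ sum to

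$$O\big((nD^{-\gamma/2})^{J+1}\big)=o(D^{-2}).$$

The remaining terms have the same expectation under $\nu_0$ and $\nu_1$. Changing the law at $x$ thus changes the law of the data by $o(D^{-2})$ in total variation. Making all $D$ changes proves property 3, and Lemma 3 follows. ∎

### Proof of Eq. (7)

The upper bound, and the case $m\le\sqrt D$, follow from Eq. (2).

For a random model with $m\ge\sqrt D$, let $f$ be the average of its operators, so that $\langle f^2\rangle=1/m$. For $y\ne0$, $f(y)$ is an average of $m$ signs sampled without replacement from a population with mean $-1/(D-1)$. Hoeffding's inequality and a union bound give $\max_{y\ne0}|f(y)|\le D^{-1/5}$ with probability $1-o(1)$. Lemma 3 then applies with $m_0=m$ and arbitrarily small $\gamma$.

For the model with all operators of order at most $tn$, we have $m=D^{H_2(t)+o(1)}$, where $H_2$ is the binary entropy. Fix $0<\delta<t$. The OR function on $n$ bits can be approximated within error $\epsilon'$ by a polynomial of degree $O(\sqrt{n\log(1/\epsilon')})$ [17]. So there is a polynomial $p$ in the spins, of degree at most $\delta n$, with $p(0)=1$ and $|p|\le D^{-c\delta^2}$ elsewhere.

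Multiply $p$ by the average of the $m_1=D^{H_2(t-\delta)+o(1)}$ operators of order at most $(t-\delta)n$. The product has degree at most $tn$, mean square at most $1/m_1$, and mean at most $m_1^{-1/2}$ in absolute value. Subtract its mean and rescale it to equal $1$ at $0$. The result satisfies the hypotheses of Lemma 3 with $m_0=m_1/2$, for all sufficiently small $\gamma$. Letting $\gamma$ and then $\delta$ tend to zero completes the proof.
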